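# Sharp Error Bounds for Heuristic Functions Learned Through Approximate Linear Programming

Claude

*Autonomous unpublished manuscript*

## Abstract

Approximate linear programming turns a set of features into an admissible heuristic function. Petrik and Zilberstein bounded its error when the features contain a Lyapunov hierarchy with $l$ levels, and their bound is exponential in $l$. We replace it by the exact worst-case constant. We then show that one additional feature, computed from the hierarchy, turns the product over levels into a sum and makes the dependence on the range of each Lyapunov vector logarithmic. This constant is also exact.

For features that each examine $k$ vectors of a hierarchy with equal parameters, we determine the worst-case error up to a constant in the exponent. In the binary case it is $l^{\Theta(1)}\exp(\Theta(l\ln^2(2k)/k^2))$ times the error of the best fit. Finally, no polynomial number of features chosen without knowledge of the hierarchy guarantees a polynomial factor.

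## Introduction

An optimal planner is only as efficient as its admissible heuristic allows. One way to obtain a heuristic automatically is to combine state features linearly and let a linear program choose the weights. Suppose the features can approximate the optimal value function within $\epsilon$. The program must also satisfy its constraints, so its error may be much larger. We call this error divided by $2\epsilon$ the *approximation factor*.

De Farias and Van Roy (2003) bounded the error of approximate linear programming (ALP) in discounted problems whose basis contains a Lyapunov vector. Petrik and Zilberstein (2008) introduced hierarchies of such vectors to treat undiscounted search. Later work has reduced the error or the size of the program by relaxing constraints (Petrik and Zilberstein 2009; Desai, Farias, and Moallemi 2012; Lakshminarayanan, Bhatnagar, and Szepesvári 2018). Relaxation, however, gives up admissibility. In classical planning, consistent heuristics built from features of a few variables each are known as potential heuristics (Pommerening, Helmert, and Bonet 2017). We know of no work in either line that determines the approximation factor for a hierarchy.

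This paper determines it. The table lists the results for consistent heuristics without discounting. Level $i$ has contraction rate $\beta_i$ and range $\kappa_i$, and $N_i\le(1+\ln\kappa_i)/(1-\beta_i)$ is an explicit number defined below.

| Basis contains | Approximation factor | Status |
|---|---|---|
| the hierarchy | $1+\prod_i \frac{2\kappa_i}{1-\beta_i}$ | earlier upper bound |
| the hierarchy | $\prod_i\big(1+\frac{\kappa_i}{1-\beta_i}\big)$ | exact (Theorem 1) |
| all functions of single hierarchy vectors | $\prod_i(1+N_i)$ | exact (Theorem 3) |
| one rank feature | $1+\sum_iN_i$ | exact (Theorem 2) |

Theorem 3 also gives the tradeoff between the last two rows. It applies to generic bases whose designer does not know the hierarchy. For binary hierarchies, features of arity $\Theta(\sqrt{l\ln l})$ are necessary for a polynomial factor and sufficient for a linear one.

Several ideas come from earlier work. Restoring feasibility by adding a Lyapunov vector is the argument of de Farias and Van Roy. Hierarchies are close to lexicographic ranking supermartingales (Agrawal, Chatterjee, and Novotný 2018). Our rank feature refines the logarithmic rescaling behind the multiplicative drift theorem (Doerr, Johannsen, and Winzen 2012).

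The block structure of the proof of Theorem 3 follows the bounds of Beigel (1994) and Klivans and Servedio (2006) on threshold polynomials for decision lists. Beigel's argument yields an exponent of order $l/k^2$. We obtain the additional factor $\ln^2 k$ by exploiting the small variation of a consistent heuristic within each level.

We first define the framework and reduce the error analysis to a question about Lyapunov vectors. We then treat, in turn, the original basis, the rank feature, features of limited arity, and arbitrary features.

## Formal Framework

We consider maximization problems and allow stochastic transitions.

**Definition 1.** A search problem has a finite set of states $\mathcal S$, some of which are goals with given terminal rewards. A *row* $p=(s,a)$ consists of a non-goal state and one of its finitely many actions. It has a reward $r_p$ and a successor distribution $T_p$.

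We write $T_ph$ for the expectation of $h$ at the successor. The discount factor is $\gamma\in[0,1]$. We assume that the optimal value function $v^*$ is finite. It equals the terminal reward at a goal, and elsewhere it satisfies
$$v^*(s)=\max_{p=(s,a)}\,(r_p+\gamma T_pv^*).$$
A heuristic $h$ is *admissible* if $h\ge v^*$.

Let $V$ be the span of the features and put
$$\epsilon=\min_{f\in V}\|f-v^*\|_\infty .$$
Throughout, $V$ contains the all-ones vector $e$. Petrik and Zilberstein (2008) assume this in their Theorem 1 and use it in the proof of their Theorem 2.

**Definition 2** (Lyapunov hierarchy). Let $0\le\beta_i<1$ and $\kappa_i\ge1$. Vectors $u^1,\dots,u^l$ with $0\le u^i\le\kappa_ie$ form a hierarchy if the rows can be partitioned into levels $1,\dots,l$ so that every row $p=(s,a)$ of level $i$ satisfies
$$u^i(s)\ge1,\qquad T_pu^i\le\beta_iu^i(s),\qquad T_pu^j=0\quad\forall j>i.$$

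This is the definition of Petrik and Zilberstein, with each $u^i$ divided by its minimum on its own level. If that minimum is zero, their bound is infinite. A hierarchy is *binary* if its vectors are $0/1$-valued, $\kappa_i=1$, and $\beta_i=0$.

## Admissible Heuristic Functions

Fix $\alpha\in[0,1]$ and let $\lambda=\alpha\gamma$. For each row $p=(s,a)$, let $v_p\le v^*(s)$ be a recorded return, with equality when $a$ is optimal. The program of Petrik and Zilberstein is
$$
\begin{aligned}
\text{minimize}\quad&\delta\\
\text{subject to}\quad&h(s)\ge\lambda T_ph+\alpha r_p+(1-\alpha)v_p&&\text{for all rows }p=(s,a),\\
&h(\tau)\ge v^*(\tau)&&\text{for all goals }\tau,\\
&\theta\le v^*,\quad h-\theta\le\delta e,\quad h,\theta\in V.
\end{aligned}\tag{1}
$$
For $\alpha=1$, the first constraint says that $h$ is consistent. As in their analysis, we assume that the samples are complete. Their main theorem bounds the optimal value by
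$$2\epsilon\Big(1+\prod_{i=1}^l\frac{(1+\lambda)\kappa_i}{1-\lambda\beta_i}\Big).\tag{2}$$

**Definition 3.** A *drift vector* is a vector $g\ge e$ with $g(s)\ge1+\lambda T_pg$ for every row $p=(s,a)$. Let $\Lambda$ be the least value of $\|g\|_\infty$ over drift vectors in $V$, or $\infty$ if there are none.

A drift vector for $\lambda=1$ is a drift vector for every $\lambda$. The first lemma adapts the argument of de Farias and Van Roy.

**Lemma 1.** *If $\Lambda<\infty$, then Eq. (1) is feasible, every feasible $h$ is admissible, and every optimal solution satisfies $\|h-v^*\|_\infty\le\delta\le2\epsilon\Lambda$.*

*Proof.* Let $g\in V$ be a drift vector of norm $\Lambda$. Every row satisfies
$$v^*(s)\ge\lambda T_pv^*+\alpha r_p+(1-\alpha)v_p,\tag{3}$$
with equality for optimal actions. Let $f$ attain $\epsilon$, and set $\theta=f-\epsilon e$ and $h=\theta+2\epsilon g$. Then $\theta\le v^*$, and $w=h-v^*$ lies between $2\epsilon(g-e)\ge0$ and $2\epsilon g$. Hence
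$$w(s)\ge2\epsilon(g(s)-1)\ge2\epsilon\lambda T_pg\ge\lambda T_pw.$$
Adding Eq. (3) shows that $(h,\theta,2\epsilon\Lambda)$ is feasible.

Now take any feasible $h$ and let $w=h-v^*$. Suppose that $c=\max_s(-w(s)/g(s))$ is positive. The maximum is attained at a non-goal state $s$. For an optimal row $p$ at $s$,
$$-cg(s)=w(s)\ge\lambda T_pw\ge-c\lambda T_pg\ge-c(g(s)-1),$$
a contradiction. Thus $0\le h-v^*\le h-\theta\le\delta e$. □

The next lemma shows that this argument loses nothing in the worst case. All our lower bounds rest on it.

**Lemma 2.** *Fix $\epsilon>0$, features, and transitions under which every policy reaches a goal almost surely. There is a problem with two copies of each state, both carrying its features, such that the best approximation error is $\epsilon$ and every feasible $h$ satisfies $\|h-v^*\|_\infty\ge2\epsilon\Lambda$. The construction preserves hierarchies and determinism.*

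*Proof.* The states are $(s,b)$ with $b\in\{0,1\}$. Action $(a,b')$ moves the first component as $a$ does, sets the second to $b'$, and earns $-2\epsilon b+2\epsilon\gamma b'$. A goal $(\tau,b)$ has terminal reward $-2\epsilon b$.

Returns telescope, so every action is optimal and $v^*(s,b)=-2\epsilon b$. The vector $-\epsilon e$ has error $\epsilon$. No vector in $V$ does better, because the two copies share their features.

Let $h$ be feasible and put $g=e+h/(2\epsilon)$. The constraints with $b=0$ and $b'=1$ read $h(s)\ge\lambda T_ph+2\epsilon\lambda$, which is $g(s)\ge1+\lambda T_pg$. The goal constraints give $g\ge1$ at goals. If $\mu=\min g$ were below $1$, it would be attained at a non-goal state, giving the impossible inequality $(1-\lambda)\mu\ge1$. So $g$ is a drift vector. The error of $h$ at $(s,1)$ is $2\epsilon g(s)$. □

## Approximation Bounds

We begin with the basis and the program exactly as in the earlier bound. Define
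$$\Pi_i=\prod_{j=1}^{i}\Big(1+\frac{\lambda\kappa_j}{1-\lambda\beta_j}\Big),\qquad\Pi_0=1,$$
and read $1/(1-\lambda)$ as $\infty$ when $\lambda=1$.

**Theorem 1.** *If $V$ contains a Lyapunov hierarchy, every optimal solution of Eq. (1) is admissible and satisfies*
$$\|h-v^*\|_\infty\le\delta\le2\epsilon\min\Big\{\frac1{1-\lambda},\ \Pi_l\Big\}.$$
*For every choice of $\alpha,\gamma,l,\beta_i,\kappa_i$ and $\epsilon>0$, both inequalities are equalities in some deterministic problem.*

*Proof.* For $\lambda<1$, the vector $e/(1-\lambda)$ is a drift vector. For the other term, let
$$g=e+\sum_id_iu^i,\qquad d_i=\frac{\lambda\Pi_{i-1}}{1-\lambda\beta_i}.$$
By induction, $1+\sum_{j\le i}d_j\kappa_j=\Pi_i$, so $\|g\|_\infty\le\Pi_l$. For a row of level $i$, using $u^i(s)\ge1$,
$$\lambda T_pg\le\lambda\Pi_{i-1}+\lambda\beta_id_iu^i(s)\le d_iu^i(s)\le g(s)-1.$$
Lemma 1 gives the upper bound.

For the lower bound, identify a state with its vector $(u^1,\dots,u^l)$, keeping the following states distinct. For $1\le i\le l$, the state $s_i$ has the $i$-th unit vector. Its only action has level $i$ and leads to the goal
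$$y_i=(\kappa_1,\dots,\kappa_{i-1},\beta_i,0,\dots,0).$$
There are two more goals, $y_0=0$ and $y_{l+1}=(\kappa_1,\dots,\kappa_l)$. Let $V$ be spanned by $e,u^1,\dots,u^l$. By Lemma 2, it suffices to bound $\Lambda$ from below. The case $\lambda=0$ is immediate, so assume $\lambda>0$.

Let $g=ce+\sum_id_iu^i$ be any drift vector. Then $c=g(y_0)\ge1$. Put
$$Y_i=c+\sum_{j\le i}d_j\kappa_j,\qquad Z_i=1-c+\lambda Y_i.$$
The row at $s_i$ gives $(1-\lambda\beta_i)d_i\ge Z_{i-1}$. Since $Z_i=Z_{i-1}+\lambda\kappa_id_i$, we get $Z_l\ge\Pi_lZ_0$, that is,
$$g(y_{l+1})=Y_l\ge\frac{c-1+\Pi_l\,(1-(1-\lambda)c)}{\lambda}.$$
If $\lambda=1$, the right side is at least $\Pi_l$. Otherwise it is affine in $c$, equals $\Pi_l$ at $c=1$, and equals $1/(1-\lambda)$ at $c=1/(1-\lambda)$. This covers $c\le1/(1-\lambda)$. For larger $c$, use $g(y_0)=c$. □

Each factor of $\Pi_l$ is below the corresponding factor of Eq. (2) by $(\kappa_i-1+\lambda\beta_i)/(1-\lambda\beta_i)\ge0$, and the additive term has disappeared. No further improvement is possible under these hypotheses.

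## Additive Bounds with One More Feature

The product arises because a linear combination must pay for every possible increase of the lower-level vectors. We now construct a feature that ignores those increases. For $t\ge0$, and with $0^0=1$, define
$$\rho_i(t)=\min_{j=0,1,2,\dots}\Big(j+\frac{\beta_i^{\,j}\,t}{1-\beta_i}\Big),\qquad N_i=\rho_i(\kappa_i).$$

**Lemma 3.** *The function $\rho_i$ is concave and nondecreasing. It equals $t/(1-\beta_i)$ on $[0,1]$, and $\rho_i(t)=1+\rho_i(\beta_it)$ for $t\ge1$. Moreover, $1\le N_i\le(1+\ln\kappa_i)/(1-\beta_i)$.*

*Proof.* It is a minimum of nondecreasing affine functions. Term $j$ minus term $j+1$ equals $\beta_i^jt-1$, so the least $j$ with $\beta_i^jt\le1$ attains the minimum. For $t\le1$ this is $j=0$. For $t\ge1$ the term $j=0$ can be dropped, which gives the recursion. The slope of the minimizing term is at most $1/(t(1-\beta_i))$. Integrating from $1$ to $\kappa_i$ bounds $N_i$. □

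Let $x_i(s)=u^i(s)$ if $u^i(s)\ge1$, and $x_i(s)=0$ otherwise. Let $\operatorname{top}(x)$ be the largest index of a nonzero coordinate of $x$, with $\operatorname{top}(0)=0$. The *rank feature* is $s\mapsto R(x(s))$, where $R(0)=0$ and
$$R(x)=\sum_{j<i}N_j+\rho_i(x_i)\qquad\text{for }i=\operatorname{top}(x)\ge1.$$
It is computed from the hierarchy and its parameters alone, without search or knowledge of the rewards.

**Lemma 4.** *Consider a row at $s$ with random successor $s'$. Let $x=x(s)$, $x'=x(s')$, and $i=\operatorname{top}(x)$. Then $i\ge1$, $\operatorname{top}(x')\le i$ almost surely, and*
$$\mathbb E\rho_i(x_i')\le\rho_i(x_i)-1,\qquad\mathbb ER(x')\le R(x)-1.$$

*Proof.* Let $j$ be the level of the row. Since $u^j(s)\ge1$, we have $j\le i$. All coordinates of $x'$ above $j$ vanish. Hence $\mathbb Ex_i'\le\beta_ix_i$: this follows from Definition 2 if $j=i$, and from $x_i'=0$ if $j<i$. Jensen's inequality and Lemma 3 give the first inequality. The second follows because $R(x')\le\sum_{j<i}N_j+\rho_i(x_i')$. □

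To prove matching lower bounds we use a single problem, which we call the *reset problem*. Let
$$X_i=\{0,1\}\cup\{\beta_i^j\kappa_i:\ j\ge0,\ \beta_i^j\kappa_i\ge1\}.$$
Define a Markov chain on $X_i$ as follows. From $t\ge1$ it moves to $\beta_it$ if $\beta_it\ge1$. Otherwise it moves to $1$ with probability $\beta_it$, and to $0$ with the remaining probability. The next value $t'$ has mean $\beta_it$, and Lemma 3 gives $\mathbb E\rho_i(t')=\rho_i(t)-1$. The expected time from $\kappa_i$ to $0$ is therefore $N_i$.

The reset problem has states $x\in\prod_iX_i$, the goal $0$, and the hierarchy $u^i(x)=x_i$. When $\operatorname{top}(x)=i$, coordinate $i$ takes one step of its chain and the higher coordinates stay zero. An action specifies, for each outcome of that step, arbitrary new values of the lower coordinates. The problem is deterministic when all $\beta_i=0$.

For $t\in X_i\setminus\{0\}$, call the set $\{x:\operatorname{top}(x)=i,\ x_i=t\}$ a *fiber* of level $i$. Given $g$, let $\omega_i$ be the least value of $\max g-\min g$ over these fibers, attained at $t=t_i$. Also put
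$$G_i=\max\{g(x):\operatorname{top}(x)\le i\}.$$

**Lemma 5.** *For $\lambda=1$, every drift vector of the reset problem satisfies*
$$G_i\ge G_{i-1}+N_i(1+\omega_i).$$

*Proof.* Let $H(t)$ be the maximum of $g$ on the level-$i$ fiber with value $t$, and let $H(0)=G_{i-1}$. Start at a minimizer of $g$ on this fiber. Take the action that maximizes $g$ after each outcome. The drift inequality gives
$$H(t)-\omega_i\ge1+\mathbb EH(t').$$
Summing along the chain from $\kappa_i$ until absorption gives $H(\kappa_i)\ge H(0)+N_i(1+\omega_i)$. □

**Theorem 2.** *If $V$ contains the rank feature of a hierarchy, then for all $\alpha$ and $\gamma$, every optimal solution of Eq. (1) is admissible and satisfies*
$$\|h-v^*\|_\infty\le\delta\le2\epsilon\Big(1+\sum_{i=1}^lN_i\Big)\le2\epsilon\Big(1+\sum_{i=1}^l\frac{1+\ln\kappa_i}{1-\beta_i}\Big).$$
*For $\lambda=1$ and any $\beta_i,\kappa_i$, the error $2\epsilon(1+\sum_iN_i)$ is attained in a problem where $V$ consists of all functions of $(u^1,\dots,u^l)$.*

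*Proof.* By Lemma 4, $1+R$ is a drift vector, and its norm is at most $1+\sum_iN_i$. In the reset problem, Lemma 5 and $G_0\ge1$ show that no drift vector has smaller norm. Apply Lemmas 1 and 2. □

For example, take $\lambda=1$, $l=20$, $\beta_i=1/2$, and $\kappa_i=4$. The factor in Eq. (2) is about $10^{24}$. Theorem 1 gives about $10^{19}$, and Theorem 2 gives $81$.

If the $u^i$ are indicators of disjoint sets, the rank feature is already in their span. In particular, features that indicate the number of remaining steps give a factor of at most $l+1$, where Eq. (2) gives $2^l+1$. Petrik and Zilberstein remark, after discussing these features, that their exponential bound can be tight. For $0/1$ vectors, exponential growth in fact requires overlapping supports.

## Bounds for Features of Limited Arity

The rank feature requires knowledge of the hierarchy. A domain-independent basis instead includes all features that examine a few state variables.

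Call a vector *$k$-local* if it is a sum of functions that each depend on at most $k$ of the values $u^1(s),\dots,u^l(s)$. If each $u^i$ depends on at most $w$ state variables, potential heuristics of dimension $kw$ include all $k$-local vectors, whether or not the hierarchy is known.

Fix the parameters of the hierarchy. Let $A_k$ be the supremum of $\delta/(2\epsilon)$ at the optimum of Eq. (1), over problems with $\lambda=1$ and $\epsilon>0$ in which $V$ contains all $k$-local vectors. The upper bounds below hold for every $\lambda$. The lower bounds hold for the error of every feasible heuristic.

We use the following theorem of Buhrman et al. (1999); see also de Wolf (2008, Theorem 1). Here $\mathrm{NOR}_m$ is the indicator of $0\in\{0,1\}^m$.

**Fact 1.** *There are absolute constants $c_1,c_2>0$ such that, for $2^{-m}\le\eta\le1/3$, the least degree of a real polynomial within $\eta$ of $\mathrm{NOR}_m$ on $\{0,1\}^m$ lies between $c_1\sqrt{m\ln(1/\eta)}$ and $c_2\sqrt{m\ln(1/\eta)}$.*

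Degree $m$ is always exact, so by taking $c_2\ge2$ we may use the upper bound for $\eta<2^{-m}$ as well.

**Lemma 6.** *Cut the levels into consecutive blocks. Suppose block $b$ has a $k$-local function $q_b$ of its own coordinates of $x$, with values in $[0,B_b-1]$. Suppose also that $q_b$ decreases by at least $1$ in expectation on every row whose state has its top in block $b$. Then $A_k\le\prod_bB_b$.*

*Proof.* Let $W_b=\prod_{b'<b}B_{b'}$ and $g=1+\sum_bW_bq_b$. Consider a row with top in block $b$. The coordinates of higher blocks are zero before and after the transition, by Lemma 4. The term of block $b$ decreases by at least $W_b$ in expectation. The lower terms increase by at most $\sum_{b'<b}W_{b'}(B_{b'}-1)=W_b-1$. So $g$ is a drift vector of norm at most $\prod_bB_b$, and Lemma 1 applies. □

In the next two lemmas, all $N_i$ equal $N$, and $L=\ln(2kN)$.

**Lemma 7.** *If $m\le k$ or $c_2\sqrt{m\ln(4mN)}\le k-1$, then $A_k\le(2mN+2)^{\lceil l/m\rceil}$.*

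*Proof.* Use blocks of at most $m$ levels. The rank computed from the coordinates of a block $I$ alone is
$$R_I(x)=\sum_{i\in I}\big[\rho_i(x_i)\,\zeta_i(x)+N(1-\zeta_i(x))\big],$$
where $\zeta_i$ is the NOR of the bits $\mathbf 1[x_j>0]$ for $j\in I$, $j>i$. As in Lemma 4, $R_I$ decreases by at least $1$ in expectation when the top is in $I$.

If $m\le k$, take $\tilde R_I=R_I$. Otherwise, use Fact 1 to replace each $\zeta_i$ by a polynomial of degree at most $k-1$ with error at most $1/(4mN)$. In both cases the result $\tilde R_I$ is $k$-local and within $1/4$ of $R_I$.

The function $q_I=2\tilde R_I+1/2$ satisfies $2R_I\le q_I\le2R_I+1$. It therefore takes values in $[0,2mN+1]$, and its expected decrease is at least $2-1=1$ when the top is in $I$. Apply Lemma 6. □

For the converse, Lemma 5 forces a slowly growing drift vector to be almost constant on many fibers. A difference of two of its restrictions then approximates NOR more accurately than its degree permits.

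**Lemma 8.** *Let $C=\max\{6,4/c_1^2\}$ and $m=\lceil C\max\{k,k^2/L\}\rceil$. Let $g$ be a $k$-local drift vector of the reset problem for $\lambda=1$, and put $D_i=G_i-G_0$. For $1\le i\le l-2m$,*
$$D_{i+2m}\ge\exp(L/2)\,D_i.$$

*Proof.* Lemma 5 gives $D_i\ge1$ and $\sum_{j=i+1}^{i+2m}\omega_j\le D_{i+2m}/N$. So there is a set $J$ of $m$ of these levels, each with
$$\omega_j\le\frac{D_{i+2m}}{mN}.$$
Choose $y$ with $\operatorname{top}(y)\le i$ and $g(y)=G_i$. For $\xi\in\{0,1\}^J$, let $z(\xi)$ have coordinate $t_j\xi_j$ at $j\in J$ and zeros elsewhere. Define
$$\varphi(\xi)=\frac{g(y+z(\xi))-g(z(\xi))}{D_i}.$$
This is a sum of functions of at most $k$ bits, so it is a polynomial of degree at most $k$. Also $\varphi(0)=1$.

If $\xi\ne0$, let $j$ be its highest nonzero index. Both arguments of $g$ lie in the level-$j$ fiber with value $t_j$. Hence
$$|\varphi(\xi)|\le\frac{D_{i+2m}}{mND_i}.\tag{4}$$

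Let $\eta=\max\{2^{-m},\exp(-L/2)/3\}$, which is at most $1/3$. Then
$$m\ln(1/\eta)\ge\min\{m^2\ln2,\ mL/2\}\ge Ck^2/2.$$
By Fact 1, approximating $\mathrm{NOR}_m$ within $\eta$ requires degree at least $\sqrt2\,k>k$. The right side of Eq. (4) must therefore exceed $\eta$. Since $mN\ge6kN=3\exp(L)$, we obtain $D_{i+2m}/D_i>\eta mN\ge\exp(L/2)$. □

**Theorem 3.** *For arbitrary parameters,*
$$A_1=\prod_{i=1}^l(1+N_i),\qquad A_l=1+\sum_{i=1}^lN_i.$$
*If all $N_i$ equal $N$, then for $1\le k\le l$, with absolute implied constants,*
$$\ln A_k=\Theta\left(\ln(1+lN)+l\min\Big\{\frac{\ln(2kN)}{k},\ \frac{\ln^2(2kN)}{k^2}\Big\}\right).$$
*In that case $A_k\le2A_l$ whenever $k\ge1+c_2\sqrt{l\ln(4lN)}$.*

*Proof.* The value of $A_l$ is Theorem 2. Lemma 6 with single-level blocks and $q_i=\rho_i(x_i)$ gives the upper bound on $A_1$. Conversely, let $g$ be a $1$-local drift vector of the reset problem. As a function of the lower coordinates, its restriction to a level-$i$ fiber differs by a constant from its restriction to $\{\operatorname{top}\le i-1\}$. So $\omega_i\ge D_{i-1}$, and Lemma 5 gives
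$$1+D_i\ge(1+N_i)(1+D_{i-1}).$$
Since $G_l\ge1+D_l$, Lemma 2 gives the matching lower bound.

For the upper bound at general $k$, let
$$c=\min\{1/2,\ 1/(8c_2^2)\},\qquad m_0=\max\{k,\lfloor ck^2/L\rfloor\}.$$
Since $L\ge\ln2$, we have $m_0\le k^2$, and so $\ln(4m_0N)\le2L$. If $m_0>k$, then $k\ge2$ and
$$c_2\sqrt{m_0\ln(4m_0N)}\le c_2k\sqrt{2c}\le k/2\le k-1.$$
Thus Lemma 7 applies to every $m\le m_0$. If $l\le m_0$, it gives $\ln A_k\le\ln(2lN+2)\le2\ln(1+lN)$. Otherwise it gives $\ln A_k\le4lL/m_0$. This has the required order, because $m_0\ge\max\{k,ck^2/(2L)\}$.

For the lower bound, take $g$ and $m$ as in Lemma 8. Lemma 5 gives $G_l\ge1+lN$. If $l>2m$, iterating Lemma 8 from $D_1\ge1$ gives
$$\ln G_l\ge\frac L2\Big\lfloor\frac{l-1}{2m}\Big\rfloor\ge\frac{lL}{8m}.$$
If $l\le2m$, the same conclusion follows from $lL/(8m)\le L/4\le\ln(1+lN)$. Now use $m\le2C\max\{k,k^2/L\}$ and Lemma 2.

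The last assertion is Lemma 7 with $m=l$. □

For binary hierarchies $N=1$, the examples are deterministic, and
$$\ln A_k=\Theta\Big(\ln(1+l)+\frac{l\ln^2(2k)}{k^2}\Big).$$
A polynomial factor thus requires $k=\Omega(\sqrt{l\ln l})$. At a sufficiently large constant multiple of this arity, the factor is already at most $2l+2$.

The lower bounds do not depend on the bit $b$ of Lemma 2 being hidden from the features. Replace it by the parity of $k+1$ new state variables, which actions set freely, and allow all features of at most $k$ state variables. Every heuristic then has the same average over even and over odd assignments. Averaging the constraints yields a feasible $k$-local heuristic for the problem of Lemma 2, with no larger error.

For $\lambda=1$, the examples can also be given a single start and a single goal of value zero, at the cost of two more levels. Let each old goal move to a new goal $\tau$ and earn its terminal reward. Let a new start $\sigma$ move to each old state $s$ with reward $-v^*(s)$. Extend the hierarchy by zero, and add the indicator of the old states as its lowest vector and the indicator of $\sigma$ as its highest. The value of $\epsilon$ is unchanged, and feasible heuristics restrict to feasible heuristics. Since $v^*(\sigma)=0$ and $h(\sigma)\ge h(s)-v^*(s)$, the full error now occurs at the start state.

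## Lower Bounds for Arbitrary Features

It remains to ask whether another small generic basis could do much better than local features. We use the following result of Klivans and Sherstov (2010).

**Fact 2.** *If a linear space of real functions on $\{0,1\}^m$ approximates every $\pm1$-valued disjunction pointwise within $1/3$, its dimension is $2^{\Omega(\sqrt m)}$.*

It suffices to approximate the monotone disjunctions, since substituting negated variables yields all disjunctions on $\lfloor m/2\rfloor$ variables.

The following family uses the variable selection of pattern matrices (Sherstov 2011). A state consists of $l$ pairs of bits $(z_{i,0},z_{i,1})$. A selector $w\in\{0,1\}^l$ defines $u^i(z)=z_{i,w_i}$. The goals are the states with $u=0$. From any other state, one may move to any state with a smaller top. Each selector gives a deterministic problem with a binary hierarchy.

**Theorem 4.** *Let $\lambda=1$, and let $V\ni e$ be any $n$-dimensional space of functions of $z$. For some selector,*
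$$\Lambda\ge\exp\big(\Omega(l/\ln^2(2nl))\big).$$
*By Lemma 2, the same lower bound holds for the worst-case approximation factor of this basis.*

*Proof.* Suppose every selector has a drift vector in $V$ of norm at most $2^a$. Necessarily $a\ge1$. Put $m=\lfloor l/(13a)\rfloor$. If $m=0$, we are done.

Otherwise, fix $\bar w\in\{0,1\}^m$ and repeat it periodically to obtain $w$. Let $g$ be its drift vector, define $G_i$ as before, and let $\Delta_i=G_i-G_{i-1}$. A state with top $i\ge1$ has its value in $[G_{i-1}+1,G_i]$. In particular, $1\le\Delta_i\le2^a$.

Start at $j=1$. While one of $\Delta_{j+1},\dots,\Delta_{j+4}$ is below $\Delta_j/2$, move $j$ to that index. There are at most $a$ moves. We stop with $j\le1+4a$ and $\Delta_j\le(G_{j+4}-G_j)/2$.

Next, let $i$ run through the multiples of $m$, beginning with the first one that is at least $j+4$. Whenever $G_{i+m}-G_i>(G_i-G_j)/2$, the gap $G_i-G_j$ grows by a factor above $3/2$. This happens at most $2a$ times. We therefore find $i$ with $i+m\le5+4a+2m+2am\le l$ and
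$$\max\{\Delta_j,\ G_{i+m}-G_i\}\le(G_i-G_j)/2.\tag{5}$$

For $y\in\{0,1\}^m$, let $z(y)$ have pair $j$ equal to $(1,1)$, pair $i+t$ equal to $(0,y_t)$ for $1\le t\le m$, and zeros elsewhere. If $\bigvee_{t:\bar w_t=1}y_t$ is false, then $g(z(y))\in[G_{j-1},G_j]$. If it is true, then $g(z(y))\in[G_i,G_{i+m}]$. Apply the affine map sending $G_j$ to $-2/3$ and $G_i$ to $2/3$. By Eq. (5), the result approximates this disjunction within $1/3$.

The map $y\mapsto z(y)$ depends only on $(i,j)$. So the restrictions of $V$ along these maps span a space of dimension at most $l^2n$ that approximates every monotone disjunction. Fact 2 gives $m=O(\ln^2(2nl))$, and $a>l/(13(m+1))$ completes the proof. □

A polynomial factor on this family therefore requires $\exp(\Omega(\sqrt{l/\ln l}))$ features when the selector is unknown. By Theorem 3, the $\exp(O(\sqrt l\,\ln^{3/2}l))$ monomials of degree $O(\sqrt{l\ln l})$ suffice. When the selector is known, $e$ and the rank feature suffice.

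## Conclusion

We have determined the exact worst-case error of ALP with a Lyapunov hierarchy. Its exponential growth is caused by combining the levels linearly, and one explicit feature reduces it to the best value attainable by any function of the hierarchy. For generic bases, the same improvement requires $\exp(l^{1/2+o(1)})$ features, and features of limited arity attain this size.

These results concern the program with complete samples. Dropping constraints preserves the upper bounds on $\delta$, but admissibility at unsampled states then needs a separate argument. We have also not addressed the cost of solving the program, and the leading constant in the exponent of Theorem 3 remains open.
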